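# The Price of Orthogonality in Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal transfer trains a top-down classifier on a category tree while pushing the weight vector of each node toward orthogonality with those of its ancestors. We ask which classifiers this requirement excludes when it is imposed exactly, and how much it charges for the others. With at least as many features as leaves, it excludes only a set of measure zero. When the tree has height $h$ and the data leave $h-1$ feature directions unused, we determine the worst-case increase in squared norm exactly, for every tree and every choice of node weights. For the weights originally proposed, the increase is at most a factor $\log_2 L$ on every tree with $L$ leaves. We also show that $h-1$ unused directions make training a semidefinite program for every penalty strength, while with fewer it is NP-hard even to approximate.

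## 1. Introduction

When the labels of a classification problem form a tree, a common design gives each category a weight vector and sends an instance from the root to a leaf, always moving to the child with the highest score. The vectors may be trained one sibling group at a time (Dumais & Chen, 2000). Other hierarchical methods tie them together, so that a category resembles its parent (Cai & Hofmann, 2004; Dekel et al., 2004).

Zhou, Xiao & Wu (2011) argued for the opposite coupling, because different levels of a taxonomy call for different features. Their method, *orthogonal transfer*, penalizes $|\mathbf w_i^T\mathbf w_j|$ whenever $j$ is an ancestor of $i$. They showed that training is convex when the penalty is sufficiently weak. Later work developed the convex analysis of such penalties (Jalali et al., 2017) and explored stronger, nonconvex versions (Vervier et al., 2014).

In this paper we ask what orthogonality demands of the *classifier*, as opposed to its parameters. The two differ because adding one vector to all members of a sibling group changes no decision. Let the root have children $1,2$, let node $1$ have children $3,4$, and let node $2$ have children $5,6$. Take

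$$\mathbf w_1=(1,-1/\epsilon),\quad \mathbf w_2=(-1,-1/\epsilon),\quad \mathbf w_3=-\mathbf w_4=(1,\epsilon),\quad \mathbf w_5=-\mathbf w_6=(1,-\epsilon).$$

The orthogonality penalty is zero. Yet the three decision boundaries have the nearly parallel normals $(1,0)$, $(1,\epsilon)$ and $(1,-\epsilon)$. Only the large norms reveal that both levels use the same feature.

We show that this is the general situation: almost every classifier can be written with zero penalty, so orthogonality acts through the norm. Our main result is an exact formula for its worst-case cost in norm, given by an eigenvalue recursion on the tree. We then find the exact number of unused feature directions at which training with arbitrary penalties becomes tractable.

## 2. Problem Setting

The labels $\mathcal Y=\{1,\dots,m\}$ are the non-root nodes of a tree with root $0$. We write $\mathcal C(i)$, $\mathcal S(i)$ and $\mathcal D(i)$ for the children, siblings and proper descendants of $i$, and $\mathcal A(i)$ for its proper ancestors other than the root. A superscript $+$ adds $i$ itself. A *branch* is a set $\mathcal A^+(l)$ with $l$ a leaf, and the height $h$ is the largest size of a branch. Let $L_u$ be the number of leaves in $\mathcal D^+(u)$, and let $L=L_0$. We assume that every non-leaf node has at least two children, since an only child can be given the zero vector and merged with its parent.

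Given $\mathbf w=(\mathbf w_1,\dots,\mathbf w_m)$ with $\mathbf w_i\in\mathbb R^n$, an instance $\mathbf x$ at node $u$ moves to the child $i$ maximizing $\mathbf w_i^T\mathbf x$, with ties broken in a fixed order. For examples $(\mathbf x_k,y_k)$, $k=1,\dots,N$, and a constant $C>0$, orthogonal transfer minimizes

$$J_{\mathbf K}(\mathbf w)=\tfrac12R(\mathbf w)+\sum_{i\in\mathcal Y}\sum_{j\in\mathcal A(i)}K_{ij}|\mathbf w_i^T\mathbf w_j|+H(\mathbf w),\tag{1}$$

where, with node weights $\kappa_i=K_{ii}>0$,

$$R(\mathbf w)=\sum_{i\in\mathcal Y}\kappa_i\|\mathbf w_i\|^2,\qquad H(\mathbf w)=\frac CN\sum_{k=1}^N\ \max_{i\in\mathcal A^+(y_k),\,j\in\mathcal S(i)}\big[1-(\mathbf w_i-\mathbf w_j)^T\mathbf x_k\big]_+ .$$

Call $\mathbf w$ *orthogonal* if $\mathbf w_i^T\mathbf w_j=0$ whenever $j\in\mathcal A(i)$. We allow off-diagonal coefficients $K_{ij}\in[0,\infty]$, where $\infty$ means a hard constraint. Let $J^\star_{\mathbf K}$ be the optimal value of (1), and write $J_0^\star$ or $J_\infty^\star$ when all these coefficients are $0$ or $\infty$. For fixed node weights, $0<J_0^\star\le J_{\mathbf K}^\star\le J_\infty^\star$.

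Let $U\ne\{0\}$ be a subspace containing the instances. In a training problem we take $U$ to be their span. We call $r=n-\dim U$ the number of *spare directions*. Two parameter vectors are *equivalent on $U$* if

$$(\mathbf w_i-\mathbf w_j)^T\mathbf x=(\mathbf w'_i-\mathbf w'_j)^T\mathbf x\quad\text{for all siblings } i,j \text{ and all }\mathbf x\in U.$$

They then have the same predictions, margins and hinge loss on $U$.

Spare directions are plentiful in text categorization. The experiments of Zhou et al. (2011) have $n=47{,}236$, $N\le5{,}810$ and $m\le31$. One can also create spare directions by appending features that are always zero.

## 3. Hierarchical SVM with Exact Orthogonality

We first determine which classifiers have an orthogonal representation, and then what it costs. All proofs are given in the Appendix.

### 3.1. Expressive Power

Let $n_0$ be the maximum of $L_u-|\mathcal C(u)|$ over the nodes $u$, including the root, that have at least two non-leaf children. If there is no such node, let $n_0=0$.

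**Theorem 1.** *If $n\ge n_0$, then Lebesgue-almost every $\mathbf w$ is equivalent on all of $\mathbb R^n$ to an orthogonal parameter vector. If $n<n_0$, then almost none is.*

Since $n_0\le L-2$, the first case holds whenever there are as many features as leaves. No spare direction is needed.

The exceptional classifiers are governed by the *Strahler number* of the tree (see Flajolet et al., 1979). Set $s_l=0$ at the leaves. If $s'\ge s''$ are the two largest values among the children of $u$, counted with multiplicity, set $s_u=\max\{s',s''+1\}$. The Strahler number is $s=s_0$.

**Theorem 2.** *Every $\mathbf w$ is equivalent on $U$ to an orthogonal parameter vector if and only if $r\ge s-1$.*

### 3.2. The Price of Orthogonality

Set $P_l=0$ at the leaves. At every other node $u$, define

$$\lambda_u=\max\Big\{\sum_{i\in\mathcal C(u)}P_i\frac{\beta_i^2}{\kappa_i}\ :\ \sum_{i\in\mathcal C(u)}\beta_i=0,\ \sum_{i\in\mathcal C(u)}\frac{\beta_i^2}{\kappa_i}=1\Big\},\qquad P_u=\max\Big\{1+\lambda_u,\ \max_{i\in\mathcal C(u)}P_i\Big\}.\tag{2}$$

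Thus $\lambda_u$ is the top eigenvalue of a diagonal matrix compressed to a hyperplane. For two children $i,j$, it equals $(\kappa_jP_i+\kappa_iP_j)/(\kappa_i+\kappa_j)$. We call $P=P_0$ the *price* of the weighted tree.

**Theorem 3.** *For every tree and all positive node weights, the following hold.*

*(a) If $r\ge h-1$, every $\mathbf w$ is equivalent on $U$ to an orthogonal $\mathbf w'$ with $R(\mathbf w')\le P\,R(\mathbf w)$.*

*(b) For any $r$, there is a $\mathbf v\neq0$ such that every orthogonal $\mathbf w'$ equivalent to $\mathbf v$ on $U$ has $R(\mathbf w')\ge P\,R(\mathbf v)$.*

*(c) The supremum of $J^\star_\infty/J^\star_0$ over all $n$, all $C$, and all training sets with $r\ge h-1$ equals $P$.*

The number $\lambda_u$ is an average of the children's values $P_i$. Taking $\beta$ supported on the two largest shows that it lies between those two. It follows by induction that $s\le P\le h$. For two natural choices of weights we can say more.

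**Corollary 4.** *(a) For the weights $\kappa_i=|\mathcal D^+(i)|$ of Zhou et al. (2011), every tree satisfies*

$$P\le\log_2(m+2)-1\le\log_2L,$$

*with equality throughout for complete binary trees.*

*(b) Suppose the tree is binary and siblings have equal weights. For a nonempty set of leaves, keep only the paths from the root to those leaves, and contract every node with one child. Then $P$ is the maximum, over the resulting trees, of the expected length of a root-to-leaf walk that chooses children by fair coin flips.*

We make three remarks.

- The weights $|\mathcal D^+(i)|$ were introduced as a heuristic. They turn out to keep the price logarithmic for every shape of tree. With unit weights the price can be of order $\sqrt m$ (Section 6).

- Theorem 3 limits how much capacity orthogonality can remove. Fix a sample with $r\ge h-1$. Let $\mathcal M(\rho)$ be the set of arrays of sibling margins $(\mathbf w_i-\mathbf w_j)^T\mathbf x_k$ attainable with $R(\mathbf w)\le\rho$, and let $\mathcal M_\perp(\rho)$ be the same set for orthogonal $\mathbf w$. Then
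$$P^{-1/2}\mathcal M(\rho)\subseteq\mathcal M_\perp(\rho)\subseteq\mathcal M(\rho).$$
So even an infinite penalty lowers the Rademacher complexity of these arrays by at most a factor $\sqrt P$. This compares hypothesis classes, and does not say that the two learners have the same test error.

- The convexity condition of Zhou et al. (2011) requires that the symmetric matrix $\mathbf K$ be positive semidefinite after its off-diagonal entries are negated. Applying this to the vector $(\|\mathbf w_i\|)_i$ bounds the middle term of (1) by $R(\mathbf w)/2$, so $J_{\mathbf K}^\star\le2J_0^\star$. By Theorem 3(c), there are training problems on which every such penalty underestimates $J_\infty^\star$ by a factor of nearly $P/2$ or more.

## 4. Optimization Algorithms

### 4.1. Orthogonalizing a Given Classifier

Theorem 3(a) is achieved by the procedure below. Its shifts are weighted averages whose coefficients depend only on the weighted tree.

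> **Algorithm 1** Orthogonalization
>
> **input:** $\mathbf w$, and a subspace $U$ with $r\ge h-1$
>
> 1. Replace each $\mathbf w_i$ by its projection onto $U$.
> 2. Compute (2), and set $g_i=P_u-P_i$ for each $i\in\mathcal C(u)$.
> 3. For each non-leaf $u$, let $\mathbf c_u=\mathbf w_i$ if some child $i$ has $g_i=0$. Otherwise let $\mathbf c_u$ be the average of the children's vectors with weights $\kappa_i/g_i$. Set $\mathbf v_i=\mathbf w_i-\mathbf c_u$ for $i\in\mathcal C(u)$.
> 4. Working down the tree, add to each $\mathbf v_i$ the component in $U^\perp$ given by Lemma 9 of the Appendix, with $\theta_i=g_i/P$.

Step 3 is unambiguous. Since $P_u$ exceeds the second largest $P_i$ by at least $1$, at most one child has $g_i=0$.

### 4.2. Training with Arbitrary Penalties

Spare directions also allow us to solve (1) when it is not convex. For a branch $B$, let $\mathbf V_B$ be the matrix with columns $\mathbf v_i$, $i\in B$, and let $\mathbf G_B$ be the corresponding principal submatrix of a symmetric matrix $\mathbf G$. Consider

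$$\begin{aligned}\text{minimize}\quad&\frac12\sum_i\kappa_iG_{ii}+\sum_i\sum_{j\in\mathcal A(i)}K_{ij}|G_{ij}|+H(\mathbf v)\\ \text{subject to}\quad&\mathbf v_i\in U\ \text{ for all } i,\qquad \begin{pmatrix}\mathbf I&\mathbf V_B\\ \mathbf V_B^T&\mathbf G_B\end{pmatrix}\succeq0\ \text{ for all branches }B.\end{aligned}\tag{3}$$

This is a semidefinite program of polynomial size.

**Theorem 5.** *If $r\ge h-1$, then for every $\mathbf K$ the optimal value of (3) is $J_{\mathbf K}^\star$. Each feasible $(\mathbf v,\mathbf G)$ yields a $\mathbf w$ that projects to $\mathbf v$ on $U$ and has no larger objective value.*

### 4.3. The Threshold Is Sharp

**Theorem 6.** *Fix integers $h\ge2$, $0\le r\le h-2$ and $\gamma\ge1$. It is NP-hard to approximate $J_{\mathbf K}^\star$ within a factor $\gamma$ on problems with height $h$ and $r$ spare directions. This holds with $\kappa_i=1$ and $K_{ij}=\alpha$ for all $j\in\mathcal A(i)$, both for $\alpha=\infty$ and for $\alpha$ polynomially bounded in the input size.*

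## 5. Related Work

Here we compare our results with the closest earlier ones and credit the tools used in the proofs.

- **Convex orthogonal transfer.** Zhou et al. (2011) proved that the matrix condition recalled in Section 3.2 is sufficient for convexity of their regularizer, and necessary when $n\ge m-1$. Jalali et al. (2017) extended the analysis to variational Gram functions. Theorem 5 needs no such condition.

- **Nonconvex orthogonal transfer.** Vervier et al. (2014) related the penalty to an atomic norm and investigated nonconvex versions of it. Their subject is matrices with orthogonal columns, whereas Theorems 1–3 depend on the shifts that a tree classifier permits. Shift invariance itself is classical, and is often removed by a sum-to-zero constraint (Lee et al., 2004). We know of no earlier study of its effect on orthogonal transfer.

- **Exact semidefinite relaxations.** Beck (2007) proved exactness for quadratic matrix programs whose dimension is at least the number of constraints. Lemma 8 is a form of low-rank completion on chordal graphs (Grone et al., 1984; Laurent & Varvitsiotis, 2014), and Theorem 5 is a direct application of it. The new part of the threshold is Theorem 6. Its reduction asks whether a polyhedral cone contains two orthogonal vectors, which is related to the cone-angle problems of Barbarino et al. (2025).

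- **Ingredients of the price formula.** Our lower bound uses Bessel's inequality as Lovász (1979) did for orthonormal representations of graphs. Expressions of the form $\sum_i\|\mathbf v_i\|^2/\theta_i$ are standard in structured sparsity (Micchelli et al., 2013). The maximal expected branch length in Corollary 4(b) is, up to a factor of two, the quantity that defines the randomized Littlestone dimension of Filmus et al. (2023). Recursion (2) extends it to arbitrary degrees and weights.

## 6. Examples

Table 1 evaluates (2) on two families of trees of height $h\ge2$. In a *$\Delta$-caterpillar*, each non-leaf node has $\Delta$ children, at most one of which is not a leaf. If that child has weight $\kappa$ and price $P'$, and its siblings have weight $1$, then $\lambda_u=P'(\Delta-1)/(\kappa+\Delta-1)$. The caterpillar entries follow by induction.

*Table 1. Exact prices.*

| Tree | $m$ | $s$ | $P$ for unit weights | $P$ for subtree-size weights |
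|---|---|---|---|---|
| Complete binary | $2^{h+1}-2$ | $h$ | $h$ | $h$ |
| Binary caterpillar | $2h$ | $1$ | $2-2^{1-h}$ | $5/4$ |
| $\Delta$-caterpillar | $\Delta h$ | $1$ | $\Delta\big(1-(1-1/\Delta)^h\big)$ | $3/2-1/(2\Delta)$ |

With subtree-size weights and $h-1$ spare directions, any classifier on a binary caterpillar can be made orthogonal for at most 25% more squared norm. This holds at every height, even if every level uses the same single feature. With unit weights and $\Delta=h$, the price exceeds $(1-1/e)\sqrt m$.

## 7. Conclusions

With enough features, orthogonality to ancestors excludes almost no top-down classifier. With $h-1$ spare directions it excludes none, and it amounts to a convex change of regularizer whose worst-case distortion is exactly $P$. One fewer spare direction makes training NP-hard.

A penalty meant to make the decision boundaries orthogonal would have to act on differences between siblings, which shifts do not change. We leave open the exact price in the range $s-1\le r<h-1$.

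## Appendix: Proofs

### A.1. Three Lemmas

Write $\Pi_V$ for the orthogonal projection onto $V$. Given $\mathbf w$, let $V_u$ be the span of the differences $\mathbf w_i-\mathbf w_j$ over all siblings $i,j\in\mathcal D(u)$. At a leaf, $V_u=\{0\}$.

**Lemma 7.** *An orthogonal $\mathbf w'$ equivalent to $\mathbf w$ on $\mathbb R^n$ exists if and only if each non-leaf $u$ has a vector $\mathbf c_u$ with*

$$\mathbf w_i-\mathbf c_u\perp V_i\quad\text{for all }i\in\mathcal C(u).\tag{4}$$

*In that case all $\mathbf w'_i$ can be chosen in $V_0$.*

*Proof.* An equivalent $\mathbf w'$ has the form $\mathbf w_i'=\mathbf w_i-\mathbf c_u$ for $i\in\mathcal C(u)$. If it is orthogonal, then $\mathbf w'_i$ is orthogonal to the vectors of all descendants of $i$, and hence to their differences. This gives (4).

Conversely, given (4), put $\mathbf w_i'=\Pi_{V_u}(\mathbf w_i-\mathbf c_u)$ for $i\in\mathcal C(u)$. Differences between children of $u$ lie in $V_u$, so they are preserved. Since $V_i\subseteq V_u$, we have $\mathbf w_i'\perp V_i$. Every $j\in\mathcal D(i)$ has its parent in $\mathcal D^+(i)$, so $\mathbf w'_j\in V_i$. ∎

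**Lemma 8.** *Let $F\subseteq\mathcal Y$ have at most $q\ge1$ nodes on each branch. Let $\mathbf Z$ be a symmetric matrix indexed by $F$ whose principal submatrix on $F\cap B$ is positive semidefinite for every branch $B$. Then there are $\mathbf z_i\in\mathbb R^{q-1}$, $i\in F$, with $\|\mathbf z_i\|^2\le Z_{ii}$ and $\mathbf z_i^T\mathbf z_j=Z_{ij}$ for $j\in\mathcal A(i)\cap F$.*

*Proof.* We first work in $\mathbb R^q$, from the top of the tree down. For $i\in F$, let $A=\mathcal A(i)\cap F$ and $t=|A|+1\le q$. By induction, the vectors $\mathbf z_j$, $j\in A$, use only the first $t-1$ coordinates and have Gram matrix $\mathbf Z_{AA}$. Positive semidefiniteness on $A\cup\{i\}$ gives a vector $\mathbf c$ with $\mathbf Z_{Ai}=\mathbf Z_{AA}\mathbf c$ and $\delta=Z_{ii}-\mathbf c^T\mathbf Z_{AA}\mathbf c\ge0$. Setting $\mathbf z_i=\sum_{j\in A}c_j\mathbf z_j+\sqrt\delta\,\mathbf e_t$ continues the induction.

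Now delete coordinate $q$. A node with a descendant in $F$ does not use this coordinate, so the required inner products are unchanged. Norms do not increase. ∎

**Lemma 9.** *Let $\theta_i\ge0$ sum to at most $1$ on each branch, with at most $r+1$ positive values on each branch. Let $\mathbf v_i\in U$, with $\mathbf v_i=0$ whenever $\theta_i=0$. Then there is an orthogonal $\mathbf w'$ with $\Pi_U\mathbf w_i'=\mathbf v_i$, such that $\|\mathbf w_i'\|^2\le\|\mathbf v_i\|^2/\theta_i$ if $\theta_i>0$, and $\mathbf w'_i=0$ otherwise.*

*Proof.* On $F=\{i:\theta_i>0\}$, let $\mathbf Z=\operatorname{diag}(\|\mathbf v_i\|^2/\theta_i)-(\mathbf v_i^T\mathbf v_j)_{ij}$. For real $t_i$ and sums over $F\cap B$, the triangle and Cauchy–Schwarz inequalities give

$$\Big\|\sum t_i\mathbf v_i\Big\|^2\le\Big(\sum\theta_i\Big)\sum \frac{t_i^2\|\mathbf v_i\|^2}{\theta_i}\le\sum \frac{t_i^2\|\mathbf v_i\|^2}{\theta_i}.$$

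So Lemma 8 applies with $q=r+1$. Identify $\mathbb R^r$ with $U^\perp$. Put $\mathbf w_i'=\mathbf v_i+\mathbf z_i$ on $F$, and $\mathbf w_i'=0$ elsewhere. ∎

### A.2. Proof of Theorem 1

In each sibling group, take as coordinates the first child's vector and the differences of the other children from it. This is an invertible linear change of variables. For almost every $\mathbf w$, any $n$ or fewer of these coordinate vectors are linearly independent. The space $V_i$ is spanned by $L_i-1$ of them, and distinct siblings use disjoint sets.

Suppose $n\ge n_0$. If $u$ has no non-leaf child, (4) is vacuous. If it has exactly one, say $i$, take $\mathbf c_u=\mathbf w_i$. Otherwise (4) consists of $\sum_{i\in\mathcal C(u)}(L_i-1)=L_u-|\mathcal C(u)|\le n$ linear equations in $\mathbf c_u$ with independent normals, so it is solvable. Lemma 7 completes this case.

Suppose $n<n_0$, and let $u$ attain $n_0$. Since $u$ has at least two non-leaf children, almost every $\mathbf w$ satisfies

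$$\sum_{i\in\mathcal C(u)}\dim V_i=\sum_{i\in\mathcal C(u)}\min\{n,L_i-1\}>n.$$

Fix the vectors outside $\mathcal C(u)$, which fixes these spaces $V_i$. The map $(\mathbf w_i)_{i\in\mathcal C(u)}\mapsto(\Pi_{V_i}\mathbf w_i)_i$ is onto $\prod_iV_i$. Condition (4) requires its value to lie in $\{(\Pi_{V_i}\mathbf c)_i:\mathbf c\in\mathbb R^n\}$, which has dimension at most $n$. So (4) is solvable only when $(\mathbf w_i)_{i\in\mathcal C(u)}$ lies in a proper subspace. Fubini's theorem finishes the proof. ∎

### A.3. Proof of Theorem 2

Let $r\ge s-1$. In each sibling group, mark one node $i^*$ of largest Strahler value, and put $\mathbf v_i=\Pi_U(\mathbf w_i-\mathbf w_{i^*})$. The Strahler value never increases down the tree, and it drops by at least one on entering an unmarked node. Hence a branch has at most $s$ unmarked nodes. Apply Lemma 9 with $\theta_i=1/s$ on unmarked nodes and $\theta_i=0$ on marked ones.

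Conversely, take a unit vector $\mathbf e\in U$ and $\mathbf w_i=i\,\mathbf e$. Suppose $\mathbf w'$ is orthogonal and equivalent to $\mathbf w$ on $U$. Its sibling differences are nonzero and lie in $\mathbb R\mathbf e+U^\perp$. By Lemma 7 applied to $\mathbf w'$, we may assume that all $\mathbf w_i'$ lie in this space, which has dimension $r+1$.

Walk down from the root. At $u$, move to a child with value $s_u$ if there is one. Otherwise two children have value $s_u-1$. Their vectors differ, so move to one of them whose vector is nonzero. The second kind of step occurs $s$ times, giving $s$ nonzero, mutually orthogonal vectors. Hence $r+1\ge s$. ∎

### A.4. Proof of Theorem 3

**Part (a).** We analyze Algorithm 1. Step 1 preserves equivalence and does not increase $R$. Fix a non-leaf $u$, and let sums run over $\mathcal C(u)$. If vectors $\mathbf b_i$ sum to zero, then applying (2) to each coordinate gives

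$$\sum g_i\frac{\|\mathbf b_i\|^2}{\kappa_i}\ge(P_u-\lambda_u)\sum\frac{\|\mathbf b_i\|^2}{\kappa_i}\ge\sum\frac{\|\mathbf b_i\|^2}{\kappa_i}.\tag{5}$$

Set $\mathbf b_i=\kappa_i\mathbf v_i/g_i$ when $g_i>0$. If one child has $g_i=0$, let its $\mathbf b_i$ be minus the sum of the others. In both cases, the choice of $\mathbf c_u$ gives $\sum\mathbf b_i=0$ and $\mathbf v_i=g_i\mathbf b_i/\kappa_i$ for every child. Therefore

$$E_u:=\sum_{g_i>0}\frac{\kappa_i\|\mathbf v_i\|^2}{g_i}=\sum g_i\frac{\|\mathbf b_i\|^2}{\kappa_i}=\sum\mathbf b_i^T\mathbf v_i=\sum\mathbf b_i^T\mathbf w_i\le\sqrt{E_u}\,\Big(\sum\kappa_i\|\mathbf w_i\|^2\Big)^{1/2},$$

where the last step uses Cauchy–Schwarz and (5). So $E_u\le\sum\kappa_i\|\mathbf w_i\|^2$.

Along any branch the $g_i$ telescope to $P$, and a branch has at most $h\le r+1$ nodes. Thus Lemma 9 applies with $\theta_i=g_i/P$. It gives an orthogonal $\mathbf w'$, equivalent to $\mathbf w$ on $U$, with $R(\mathbf w')\le P\sum_uE_u\le P\,R(\mathbf w)$.

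**Part (b).** We define scalars $b_i$ and a flow $\phi_i\ge0$ from the top down, starting with $\phi_0=1$.

- If $P_u=1+\lambda_u$, take a maximizer $\beta$ in (2). For $i\in\mathcal C(u)$, put $b_i=\sqrt{\phi_u}\,\beta_i$ and $\phi_i=b_i^2/\kappa_i$.
- Otherwise, put $b_i=0$ for all children. Give flow $\phi_u$ to the child with $P_i=P_u$, and zero flow to the others.

In both cases $b_i^2/\kappa_i\le\phi_i$ and, summing over $\mathcal C(u)$,

$$\sum b_i=0,\qquad\sum\phi_i=\phi_u,\qquad\phi_uP_u=\sum\Big(\frac{b_i^2}{\kappa_i}+\phi_iP_i\Big).$$

Adding the last identity over all non-leaf $u$ gives $\sum_{i\in\mathcal Y}b_i^2/\kappa_i=P$.

Let $\mathbf e\in U$ be a unit vector, and let $\mathbf w'$ be any orthogonal parameter vector. Put $\theta_i=(\mathbf e^T\mathbf w_i')^2/\|\mathbf w_i'\|^2$, or $\theta_i=0$ if $\mathbf w'_i=0$. By Bessel's inequality, the $\theta_i$ sum to at most $1$ on each branch. Hence

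$$\sum_{i\in\mathcal Y}\theta_i\frac{b_i^2}{\kappa_i}\le\sum_{i\in\mathcal Y}\theta_i\phi_i=\sum_{l\text{ leaf}}\phi_l\sum_{i\in\mathcal A^+(l)}\theta_i\le1.$$

Since $|\mathbf e^T\mathbf w_i'|=\sqrt{\theta_i}\,\|\mathbf w_i'\|$, Cauchy–Schwarz gives

$$\Big(\sum_{i\in\mathcal Y}b_i\,\mathbf e^T\mathbf w_i'\Big)^2\le R(\mathbf w').\tag{6}$$

Let $a_i=b_i/\kappa_i$ and $\mathbf v_i=a_i\mathbf e$, so that $R(\mathbf v)=P$. The $b_i$ sum to zero on each sibling group. So if $\mathbf w'$ is equivalent to $\mathbf v$, the sum in (6) equals $\sum_i b_ia_i=P$. Then $R(\mathbf w')\ge P^2=P\,R(\mathbf v)$.

**Part (c).** Applying (a) to the minimizer of $R/2+H$, and using $P\ge1$, gives $J_\infty^\star\le PJ_0^\star$.

For the lower bound we build a training set from the $a_i$. For each ordered sibling pair $\tau=(i,j)$ with $a_i>a_j$, take a new unit vector $\mathbf f_\tau$, orthogonal to $\mathbf e$ and to the other new vectors. Choose leaves $l\in\mathcal D^+(i)$ and $l'\in\mathcal D^+(j)$, and include the two examples

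$$\Big(\frac{\mathbf e}{a_i-a_j}+M\mathbf f_\tau,\ l\Big),\qquad\Big(-\frac{\mathbf e}{a_i-a_j}+M\mathbf f_\tau,\ l'\Big).$$

Append $h-1$ zero coordinates to all instances.

Let $F_\tau=\mathcal A^+(l)\cup\mathcal A^+(l')$. The only sibling pair in $F_\tau$ is $\{i,j\}$. For $y\in\mathcal Y$, consider

$$\mathbf w_y=a_y\mathbf e+M^{-1/2}\sum_{\tau:\,y\in F_\tau}\mathbf f_\tau.$$

On the two examples of $\tau$, the margin between $i$ and $j$ is exactly $1$. Every other margin in the hinge loss is $\sqrt M+O(1)$. So for large $M$ the loss vanishes, and $J_0^\star\le P/2+O(1/M)$ for every $C$.

Fix such an $M$ and some $\delta\in(0,1)$. The bound $J_\infty^\star\le PJ_0^\star\le P^2/2+O(1/M)$ does not depend on $C$. So for large $C$, an optimal orthogonal $\mathbf w'$ has loss at most $\delta$ on every example. Write $t_i=\mathbf e^T\mathbf w'_i$. Adding the margin inequalities between $i$ and $j$ for the two examples of $\tau$ gives

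$$t_i-t_j\ge(1-\delta)(a_i-a_j).$$

Within a sibling group we have $\sum\kappa_ia_i=0$, and therefore

$$\Big(\sum\kappa_i\Big)\sum b_it_i=\sum_{(i,j):\,a_i>a_j}\kappa_i\kappa_j(a_i-a_j)(t_i-t_j).$$

Comparing with the same identity for $t=a$, and summing over groups, yields $\sum_{i\in\mathcal Y}b_it_i\ge(1-\delta)P$. By (6), $J_\infty^\star\ge(1-\delta)^2P^2/2$. Let $\delta\to0$ and $M\to\infty$. ∎

### A.5. Proof of Corollary 4

**Part (a).** We show by induction that $P_u\le Q_u:=\log_2(|\mathcal D(u)|+2)-1$. Both sides vanish at leaves. For a non-leaf $u$, let $\sigma=\sum_{i\in\mathcal C(u)}\kappa_i=|\mathcal D(u)|$. Since $Q_i\le Q_u$ for each child, it suffices to show that every zero-sum $\beta$ satisfies

$$\sum_{i\in\mathcal C(u)}\mu_i\frac{\beta_i^2}{\kappa_i}\ge0,\qquad\text{where }\ \mu_i=Q_u-Q_i-1=\log_2\frac{\sigma+2}{2(\kappa_i+1)}.$$

If every $\kappa_i\le\sigma/2$, then every $\mu_i\ge0$. Otherwise one child $j$ has $\kappa_j>c:=\sigma-\kappa_j$. Put $t=(\kappa_j-c)/(\sigma+2)\in(0,1)$, so that $\mu_j=-\log_2(1+t)$. For $i\ne j$ we have $\kappa_i\le c$, and so

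$$\mu_i\ge-\log_2(1-t)\ge\log_2(1+t).$$

By Cauchy–Schwarz, $\sum_{i\ne j}\beta_i^2/\kappa_i\ge\beta_j^2/c\ge\beta_j^2/\kappa_j$. This proves the claim.

The second inequality of the corollary is $m\le2L-2$. A complete binary tree has $s=h$, hence $P=h$, and it has $m+2=2L=2^{h+1}$.

**Part (b).** Here (2) reads $P_u=\max\{P_i,\,P_j,\,1+(P_i+P_j)/2\}$ for the children $i,j$ of $u$. The maximal expected length obeys the same recursion, according to whether the chosen leaves lie in the subtree of $i$, of $j$, or of both. ∎

### A.6. Proof of Theorem 5

By Schur complements, the matrix constraints in (3) say that $\mathbf G_B-\mathbf V_B^T\mathbf V_B\succeq0$. Given $\mathbf w$, the choice $\mathbf v_i=\Pi_U\mathbf w_i$ and $G_{ij}=\mathbf w_i^T\mathbf w_j$ is feasible and has value $J_{\mathbf K}(\mathbf w)$.

Given a feasible $(\mathbf v,\mathbf G)$, apply Lemma 8 with $F=\mathcal Y$, $q=h$ and $Z_{ij}=G_{ij}-\mathbf v_i^T\mathbf v_j$. Place the $\mathbf z_i$ in $U^\perp$ and set $\mathbf w_i=\mathbf v_i+\mathbf z_i$. Then $H(\mathbf w)=H(\mathbf v)$, $\|\mathbf w_i\|^2\le G_{ii}$, and $\mathbf w_i^T\mathbf w_j=G_{ij}$ for $j\in\mathcal A(i)$. ∎

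### A.7. Proof of Theorem 6

We reduce from Set Splitting, which is NP-complete (Garey & Johnson, 1979, problem SP4). Given a nonempty family of nonempty sets $S\subseteq\{1,\dots,d\}$, it asks whether $\{1,\dots,d\}$ can be partitioned into two parts that both meet every $S$.

**Construction.** Put

$$q=r+2,\qquad T=\gamma h^2d,\qquad\eta=\frac1{32d^4},\qquad D=\Big(\frac{12T}\eta\Big)^2,$$

and let $\alpha$ be either $4T/\eta$ or $\infty$. The tree has a branch $1,\dots,q$, and each node of this branch has $D$ additional leaf siblings. One further child of the root carries a complete binary tree that brings the height to $h$.

The instances lie in $U=\mathbb R^d\subseteq\mathbb R^{d+r}$. Writing $\mathbf 1_S$ for an indicator vector and $\mathbf 1$ for the all-ones vector of $\mathbb R^d$, they are

$$\mathbf 1,\qquad16d^5\mathbf e_l+\mathbf 1\quad(l=1,\dots,d),\qquad2d\,\mathbf 1_S-\mathbf 1\quad(S\text{ in the family}).$$

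They span $U$. All receive the label $q$, and we set $C=2TN$. The construction has polynomial size.

**If a splitting $(I,I')$ exists, then $J_{\mathbf K}^\star\le T/(2\gamma)$.** Both $\mathbf 1_I$ and $\mathbf 1_{I'}$ have inner product at least $1$ with every instance. Take the vertices $\mathbf z_1,\dots,\mathbf z_{r+1}$ of a centered regular simplex in $U^\perp$, with squared norms $r|I|$ and pairwise inner products $-|I|$. Set $\mathbf w_i=\mathbf 1_I+\mathbf z_i$ for $i\le r+1$, set $\mathbf w_q=\mathbf 1_{I'}$, and set all other vectors to zero. This $\mathbf w$ is orthogonal, has zero loss, and satisfies $R(\mathbf w)=(r+1)^2|I|+|I'|\le h^2d$.

**If no splitting exists, then $J_{\mathbf K}^\star\ge T$.** Call $\mathbf a\in U$ *admissible* if its inner product with every instance is at least $1/2$. We first show that any two admissible vectors have inner product at least $\eta$.

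An admissible $\mathbf a$ has $\mathbf 1^T\mathbf a\ge1/2$. Let $\hat{\mathbf a}=\mathbf a/(\mathbf 1^T\mathbf a)$ and $\epsilon=1/(16d^5)$. The second type of instance gives $\hat a_l>-\epsilon$ for all $l$, and hence $\hat a_l\le1+d\epsilon\le2$. The third type gives $\sum_{l\in S}\hat a_l>1/(2d)$. So the set $\{l:\hat a_l>1/(2d^2)\}$ meets every $S$.

For two admissible vectors $\mathbf a,\mathbf a'$, these sets must intersect, since otherwise they would extend to a splitting. Therefore

$$\hat{\mathbf a}^T\hat{\mathbf a}'\ge\frac1{4d^4}-2d\epsilon=\frac1{8d^4},$$

and $\mathbf a^T\mathbf a'\ge\eta$.

Now suppose $J_{\mathbf K}(\mathbf w)\le T$. Then $R(\mathbf w)\le2T$, every example has loss at most $1/2$, and $|\mathbf w_i^T\mathbf w_j|\le\eta/4$ for distinct $i,j\le q$. Write $\mathbf w_i=\mathbf v_i+\mathbf z_i$ with $\mathbf v_i\in U$ and $\mathbf z_i\in U^\perp$. Each $i\le q$ has a sibling $i'$ with $\|\mathbf w_{i'}\|^2\le2T/D$, and $\mathbf v_i-\mathbf v_{i'}$ is admissible. Since $\|\mathbf v_i\|^2\le2T$, distinct $i,j\le q$ satisfy

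$$\mathbf v_i^T\mathbf v_j\ge(\mathbf v_i-\mathbf v_{i'})^T(\mathbf v_j-\mathbf v_{j'})-\frac{6T}{\sqrt D}\ge\frac\eta2,\qquad\text{and so}\qquad\mathbf z_i^T\mathbf z_j\le-\frac\eta4.$$

The $r+2$ vectors $\mathbf z_1,\dots,\mathbf z_q$ lie in a space of dimension $r$, so they are affinely dependent. Hence some vector is a positive combination of each of two disjoint nonempty subfamilies. Its squared norm is the inner product of these two combinations, which is negative. This is a contradiction.

The optimal values in the two cases differ by a factor of at least $2\gamma$, so a $\gamma$-approximation decides Set Splitting. ∎
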